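\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\F}{\mathcal{F}}

\title{Sharp iteration counts for Hessian sparsity\\ in the Sinkhorn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Newton methods for entropic optimal transport run the Sinkhorn algorithm until the Hessian is close to a sparse matrix. Tang et al.\ showed that $O(q/\epsilon^2)$ iterations give sparsification error $\epsilon$, up to an exponentially small bias, where $q$ depends on the regularization parameter $\eta$. We determine the worst-case count. Let $R$ be $\eta$ times the range of the cost. For uniform marginals on $n$ points, in the regime where the bias is small, the count is
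\[
\frac{nR}{4}+\frac{n^2-1}{12\,\epsilon}+O\Big(R\log n+n^2\log\frac{nR}{\epsilon}\Big).
\]
Regularization and accuracy thus contribute additively, and both leading constants are exact. If a further fraction $\lambda$ of the entries may be kept, the count is $\Theta\big(R\min\{n,\frac1{\lambda\epsilon}\}+\frac n{\lambda\epsilon}\big)$. The upper bounds extend to all marginals and to problems with several optimal plans.
\end{abstract}

\section{Introduction}
Given a cost matrix $C\in\mathbb R^{n\times n}$ and positive probability vectors $r,c\in\mathbb R^n$, entropic optimal transport is the problem
\begin{equation}\label{eq:eot}
\min_{P\ge 0:\ P\1=r,\ P^\top\1=c}\ C\cdot P+\frac1\eta\sum_{ij}p_{ij}\log p_{ij}.
\end{equation}
Its solution $P^\star$ is a diagonal scaling of $\exp(-\eta C)$. The Sinkhorn algorithm approaches $P^\star$ by normalizing rows and columns in turn \citep{sinkhorn,cuturi}, and it is slow when $\eta$ is large. The Sinkhorn-Newton-Sparse (SNS) method of \citet{tang} therefore stops it early and continues with Newton steps on a truncated Hessian. The truncation is justified through the following notion.

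\begin{defn}[\citealp{tang}]
Let $\tau(M)$ be the fraction of nonzero entries of a matrix $M$. We call $M$ \emph{$(\lambda,\epsilon)$-sparse} if $\|M-\tilde M\|_1\le\epsilon$ for some $\tilde M$ with $\tau(\tilde M)\le\lambda$.
\end{defn}

Write $P_t$ for the plan after $t$ Sinkhorn iterations, $\F$ for the set of unregularized optimal plans, and $\Delta$ for the vertex optimality gap. Theorem 1 of \citet{tang} states that, for $\eta>(1+2\log n)/\Delta$ and $t>t_1$,
\begin{equation}\label{eq:old}
\dist(\F,P_t)\le 6n^2e^{-\eta\Delta}+\sqrt{q/t}.
\end{equation}
Consequently $P_t$ is as sparse as $\F$ up to this error, and the Hessian inherits the property. The first term is the bias caused by regularization. The second term decides how long one must wait, but $q$ and $t_1$ are unspecified and depend on $\eta$. The standard analysis gives $q=R^2/2$, where $R$ is $\eta$ times the range of the cost. Moreover, SNS keeps more entries than an optimal plan has, and \eqref{eq:old} gives no credit for them. We address the following question.

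\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering For a given sparsity budget and accuracy, how many Sinkhorn iterations are needed before the Hessian can be truncated?}}
\end{center}

\paragraph{A burn-in followed by a rate free of the regularization}
We show that $\eta$ only sets the length of an initial phase. After it, the error decays like $1/t$ with a constant that depends on the marginals alone.

\begin{thm*}[Informal version of Theorems \ref{thm:main}, \ref{thm:budget} and \ref{thm:lower}]
Suppose that the marginals are uniform and the optimal plan is unique. Then $P_t$ is $(\frac1n,\ ne^{-\eta\Delta}+\epsilon)$-sparse once $t$ exceeds
\[
\frac{nR}4+\frac{n^2-1}{12\epsilon}+\text{lower-order terms},
\]
and neither leading constant can be reduced. For sparsity $\frac1n+\lambda$, the worst-case number of iterations has order $R\min\{n,\frac1{\lambda\epsilon}\}+\frac n{\lambda\epsilon}$.
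\end{thm*}

\paragraph{Contributions}
First, for all marginals and after an explicit burn-in, we replace $\sqrt{q/t}$ in \eqref{eq:old} by $5n^2/t$, and we give an iteration count for sparsity whose leading terms are additive in $R$ and $1/\epsilon$. Second, we quantify how much a larger sparsity budget shortens the Sinkhorn stage. Third, for uniform marginals we prove matching lower bounds. At the minimal budget, a single instance attains both leading constants. At larger budgets, the bounds match up to absolute constants. Our bias term is also smaller than that of \eqref{eq:old} by a factor $n$, but it comes from the argument of \citet{weed} and we claim no novelty for it.

\paragraph{Notation}
Throughout, $n\ge2$. The norm $\|\cdot\|_1$, the functions $\exp$ and $\log$, and inequalities between vectors or matrices are entrywise. Distances are measured in $\|\cdot\|_1$. We write $\osc$ for the largest entry minus the smallest, $r(I)=\sum_{i\in I}r_i$, and $x_+=\max\{x,0\}$. Relative entropy is $\KL$ and Shannon entropy is $\Ent$.

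\section{Related literature}

\paragraph{Convergence of Sinkhorn}
The analyses of \citet{altschuler}, \citet{dvurechensky} and \citet{ghosal} lead to $\KL(P^\star\|P_t)=O(R^2/t)$ and to marginal error $O(R/t)$. The closest results to ours are due to Wang. For kernels that may have zeros, \citet{wanga,wangb} proves the rate $O(1/t)$, using the marginal gap $\delta$ of Definition \ref{def:par} and a bound on the mass outside the optimal support. The constants there grow with $\eta$, also in the local bound \citep[Theorem 3.4 and Remark 3.1]{wangb}. For a fixed instance and $\eta\to\infty$, \citet{wangc} identifies an initial phase of length $\Theta(\eta)$, after which the dual gap is $\tilde O(1/\eta)$. This corresponds to relative entropy $\tilde O(1)$, with instance-dependent constants. We find the worst-case length of this phase and the worst-case decay after it. The order $1/t$ is known to be unavoidable for some kernels with zeros \citep{soules,qu}. \citet{he} obtains bounds independent of the largest cost under structural assumptions on the instance.

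\paragraph{Capacity bounds}
\citet{gl} and \citet{gkl} bound the capacity of a real stable polynomial from below in terms of its gradient at $\1$. For rational marginals, their results bound the Sinkhorn dual gap by the marginal error, with no dependence on the kernel. Lemma \ref{lem:cut}(b) is a version of their inequality for real marginals. It has one term per cut, like the refined bound of \citet{gkl}, and its proof borrows their idea of passing to an extreme point.

\paragraph{Sparsification in Sinkhorn}
Kernel truncation is studied by \citet{schmitzer}. Later sparse Newton methods \citep{tangqiu,pan} come with convergence guarantees for the Newton iteration. Our concern is instead the number of entries that must be kept, and the time from which this number suffices.

\section{Variational form of the Sinkhorn algorithm}\label{sec:var}
The dual of \eqref{eq:eot} is the maximization of
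\[
f(x,y)=r\cdot x+c\cdot y-\frac1\eta\sum_{ij}P(x,y)_{ij},\qquad P(x,y)_{ij}=e^{\eta(x_i+y_j-c_{ij})-1}.
\]
One Sinkhorn iteration maximizes over $x$ and then over $y$, starting from $y_{\rm init}$. So $P_t$ has column sums $c$. We call
\[
-\frac1\eta\nabla^2f=\begin{bmatrix}\mathrm{diag}(P\1)&P\\P^\top&\mathrm{diag}(P^\top\1)\end{bmatrix}
\]
the \emph{normalized Hessian}. It is the matrix approximated in the proof of \citet{tang}. If $P$ is $(\lambda,\epsilon)$-sparse, then truncating the two off-diagonal blocks shows that the normalized Hessian is $(\frac\lambda2+\frac1{2n},2\epsilon)$-sparse. Hence it suffices to study $P$. Set
\[
R=\eta\,\osc(C)+\osc(\eta y_{\rm init}-\log c).
\]
The second term vanishes for $y_{\rm init}=\eta^{-1}\log c$, and for $y_{\rm init}=0$ when $c$ is uniform.

We track single normalizations. Let $X_0,X_1,\dots$ be the successive normalized matrices, so that $X_0$ has row sums $r$ and $P_t=X_{2t-1}$. Each $X_k$ has one marginal equal to its target. Let $E_k$ be half the $\ell_1$ error of the other marginal, and put
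\[
D_k=\KL(P^\star\|X_k),\qquad h_k=D_k-D_{k+1}.
\]
We write $(X_k)_{ij}=P^\star_{ij}e^{a_i-b_j}$, where a row step changes only $a$ and a column step changes only $b$. Transposition exchanges $(r,a)$ with $(c,-b)$, so in proofs we only treat a matrix with correct columns followed by a row step. The next lemma collects standard facts \citep{altschuler,dvurechensky,ghosal}.

\begin{lem}\label{lem:std}
\begin{enumerate}
\item[(a)] After one common shift, all entries of $a$ and $b$ lie in $[-R/2,R/2]$ at all times.
\item[(b)] If $X_k$ has column sums $c$ and row sums $p$, then $h_k=\KL(r\|p)$ and $D_k\le a\cdot(p-r)$. For every $k$, one has $h_k\ge2E_k^2$, $E_{k+1}\le E_k$ and $D_k\le RE_k$.
\item[(c)] If $D_k^2\le Ah_k$ for all $k\ge k'$, then $D_{k'+j}\le A/(j+1)$ and $E_{k'+j}\le\sqrt{2A}/(j+1)$ for all $j\ge0$. In particular,
\begin{equation}\label{eq:std}
D_k\le\frac{R^2}{2(k+1)},\qquad E_k\le\frac R{k+1}.
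\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) The column constraint gives $\osc(\eta y^\star-\log c)\le\eta\,\osc(C)$ for a dual solution $(x^\star,y^\star)$. So the initial vector $b=\eta(y^\star-y_{\rm init})$ has oscillation at most $R$, and we center it. The updates $e^{-a_i}=\sum_j(P^\star_{ij}/r_i)e^{-b_j}$ and $e^{b_j}=\sum_i(P^\star_{ij}/c_j)e^{a_i}$ are averages, so they preserve the interval.

(b) We have $D_k=c\cdot b-r\cdot a$, and the row step replaces $a$ by $a-\log(p/r)$. This gives $h_k=\KL(r\|p)$, which is at least $2E_k^2$ by Pinsker's inequality. Next, $D_k\le D_k+\KL(X_k\|P^\star)=a\cdot(p-r)\le RE_k$. Finally, $\|X_{k+1}-X_k\|_1=2E_k$ and $X_k$ has correct columns, so $E_{k+1}\le E_k$.

(c) Since $h_{k'}\le D_{k'}$, we have $D_{k'}\le A$. While $D_{k+1}>0$,
\begin{equation}\label{eq:recip}
1/D_{k+1}-1/D_k\ge h_k/D_k^2,
\end{equation}
which gives the first bound. With $s=\lfloor j/2\rfloor$, part (b) gives $2(j-s+1)E_{k'+j}^2\le D_{k'+s}\le A/(s+1)$. The second bound follows because $(j-s+1)(s+1)\ge(j+1)^2/4$. For \eqref{eq:std}, take $k'=0$ and $A=R^2/2$.
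\end{proof}

\section{Sparsity analysis of SNS}\label{sec:analysis}
Theorem \ref{thm:main} treats the Sinkhorn stage at the sparsity of the optimal face, and Theorem \ref{thm:budget} treats larger budgets. Theorem \ref{thm:newton} treats the Newton stage. They use the following parameters.

\begin{defn}\label{def:par}
Let $\F$ be the set of minimizers of $C\cdot P$ over the transport polytope, and let $\lambda^\star=\max_{P\in\F}\tau(P)$. Let $\Delta$ be the least excess cost of a non-optimal vertex, with $\Delta=\infty$ if there is none. The \emph{marginal gap} and the \emph{rank variance} are
\[
\delta=\min\big\{|r(I)-c(J)|:\ I,J\subseteq[n],\ r(I)\ne c(J)\big\},\qquad
V=\max_{\mu\in\{r,c\}}\ \max_{\pi}\ \mathrm{Var}_{i\sim\mu}\,\pi(i),
\]
where $\pi$ ranges over the permutations of $[n]=\{1,\dots,n\}$.
\end{defn}

Every entry of $r$ and $c$ is at least $\delta$, so $\delta\le1/n$. Also $0<V\le(n-1)^2/4$. If all masses are multiples of $1/K$, then $\delta\ge1/K$. For uniform marginals, $\delta=1/n$ and $V=(n^2-1)/12$. A unique optimal plan is a vertex, so it gives $\lambda^\star\le2/n$ in general and $\lambda^\star=1/n$ for uniform marginals.

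\paragraph{Approximate sparsity in the Sinkhorn stage}
The main theorem needs no assumption on $\eta$ or on uniqueness.

\begin{thm}\label{thm:main}
Let $\eta>0$ and $t\ge1$.
\begin{enumerate}
\item[(i)] Let $0<\epsilon\le1$ and suppose that
\[
t\ \ge\ T(\epsilon):=\frac R{4\delta}+\frac V\epsilon+(R+2)\log\frac1\delta+\frac{5n}\delta\log\frac{e(R+1)}\epsilon.
\]
Then $\KL(P^\star\|P_t)\le\epsilon$, and $P_t$ is $(\lambda^\star,\ ne^{-\eta\Delta}+\epsilon)$-sparse. Hence the normalized Hessian is $(\frac{\lambda^\star}2+\frac1{2n},\ 2ne^{-\eta\Delta}+2\epsilon)$-sparse.
\item[(ii)] If $t\ge2R/\delta$, then $\dist(\F,P_t)\le6ne^{-\eta\Delta}+5n^2/t$.
\item[(iii)] For every $t$, $\dist(\F,P_t)\le6ne^{-\eta\Delta}+\min\{R/\sqrt{2t},\ nR/t\}$.
\end{enumerate}
\end{thm}

Part (iii) is included so that the theorem implies \eqref{eq:old} at all times. The proof uses three lemmas. The first converts relative entropy into sparsification error without taking a square root. Its estimate of the bias follows \citet{weed}.

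\begin{lem}\label{lem:bias}
Every positive diagonal scaling $X$ of $P^\star$ with total mass one is $(\lambda^\star,\ ne^{-\eta\Delta}+\KL(P^\star\|X))$-sparse. Moreover, $\dist(\F,P^\star)\le6ne^{-\eta\Delta}$.
\end{lem}

\begin{proof}
If $\Delta=\infty$, then $P^\star\in\F$ and $\lambda^\star=1$, so assume $\Delta<\infty$. Let $Q$ maximize entropy over $\F$, and let $m$ be the mass of $X$ outside the support of $Q$. By Jensen's inequality, $m\le-\log(1-m)\le\KL(Q\|X)$. We have $\log X_{ij}=-\eta c_{ij}+u_i+v_j$ for some $u,v$, and $Q$ and $P^\star$ have the same marginals. Therefore
\[
\KL(Q\|X)-\KL(P^\star\|X)=\Ent(P^\star)-\Ent(Q)-\eta\,C\cdot(P^\star-Q)=:B.
\]
Taking $X=P^\star$ shows that $B\ge0$. Write $P^\star=(1-s)Q'+sQ''$, with $Q'\in\F$ and $Q''$ a convex combination of non-optimal vertices. Then $\Ent(Q')\le\Ent(Q)$ and $\Ent(Q'')\le\Ent(r)+\Ent(c)\le\Ent(Q)+\log n$. The entropy of a mixture exceeds the average entropy by at most the entropy of the weights, so
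\[
0\le B\le\Ent(s,1-s)+s(\log n-\eta\Delta)\le\log(1+ne^{-\eta\Delta}).
\]
The last step maximizes over $s$. Thus $m\le ne^{-\eta\Delta}+\KL(P^\star\|X)$. Since $\Ent(s,1-s)\le s\log(e/s)$, the display also gives $s\le e\,ne^{-\eta\Delta}$. Finally, $\|P^\star-Q'\|_1\le2s$.
\end{proof}

The second lemma sorts the rows by their potentials and controls $X$ through the $n-1$ resulting cuts. Neither $C$ nor $\eta$ appears in its bounds.

\begin{lem}\label{lem:cut}
Let $X_{ij}=P^\star_{ij}e^{a_i-b_j}$ have column sums $c$ and row sums $p$. Put $E=\frac12\|p-r\|_1$ and $D=\KL(P^\star\|X)$. Order the rows so that $a_1\ge\dots\ge a_n$, and let $d_k=\sum_{i\le k}(p_i-r_i)$. Then $0\le d_k\le E$, and the following hold.
\begin{enumerate}
\item[(a)] For each integer $s\ge0$, there is a set of at most $sn$ positions outside which the entries of $(X-P^\star)_+$ sum to at most $(n-1)E/(s+1)$. In particular, $\|X-P^\star\|_1\le2(n-1)E$.
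\item[(b)] If $E<\delta$, then $D\le-\delta\sum_{k=1}^{n-1}\log(1-d_k/\delta)$.
\item[(c)] If $E\le\delta/2$, then $\KL(r\|p)\ge\frac{D^2}{2V}\max\{\frac16,\ 1-\frac{3E}\delta\}$.
\end{enumerate}
\end{lem}

\begin{proof}
In column $j$, the differences $X_{ij}-P^\star_{ij}$ sum to zero. They are nonnegative up to some index $i_j$ and negative after it. So the partial sums $d_{kj}=\sum_{i\le k}(X_{ij}-P^\star_{ij})$ are nonnegative, and they are nondecreasing for $k\le i_j$. Hence $d_k=\sum_jd_{kj}\ge0$, and clearly $d_k\le E$.

(a) In column $j$, select the rows $i$ with $i_j-s<i\le i_j$. The remaining positive part is zero if $i_j\le s$. Otherwise it equals
\[
d_{i_j-s,\,j}\le\frac1{s+1}\sum_{k=i_j-s}^{i_j}d_{kj}\le\frac1{s+1}\sum_{k=1}^{n-1}d_{kj},
\]
where we used $d_{nj}=0$. Now sum over $j$. The case $s=0$ gives the $\ell_1$ bound.

(b) Shift $a$ and $b$ so that $a_1=0$. Then $-a=\sum_{k<n}\ell_k1_{U_k}$, where $\ell_k=a_k-a_{k+1}\ge0$ and $U_k=\{k+1,\dots,n\}$. Let $\mathbb E_j$ be expectation under the law $i\mapsto X_{ij}/c_j$. The column sums of $P^\star$ give $e^{-b_j}=\mathbb E_je^{-a}$. The functions $\exp(\ell_k1_{U_k})$ are positive and nondecreasing in $i$. Repeated use of Chebyshev's correlation inequality therefore gives $\mathbb E_je^{-a}\ge\prod_k\mathbb E_j\exp(\ell_k1_{U_k})$. Since $D=c\cdot b-r\cdot a$, we obtain $D\le\sum_{k<n}\Gamma_k$, where
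\[
\Gamma_k=\ell_k\,r(U_k)-\sum_jc_j\log\big(1+q_j(e^{\ell_k}-1)\big),\qquad q_j=\mathbb E_j1_{U_k}.
\]
Fix $k$ and drop it from the notation. The vector $q$ lies in the polytope $\{q\in[0,1]^n:c\cdot q=r(U)-d\}$, and $\Gamma$ is convex in $q$. So it suffices to bound $\Gamma$ at a vertex. There $q=1$ on a set $J$, and $q=0$ outside $J\cup\{j\}$ for one index $j\notin J$. With $\rho=r(U)-c(J)=c_jq_j+d$, we have
\[
\Gamma=\ell\rho-c_j\log\Big(1+\frac{\rho-d}{c_j}(e^\ell-1)\Big).
\]
If $d=0$, then $\Gamma\le0$ by concavity of the logarithm. Suppose $d>0$. Then $\rho>0$, so $\rho\ge\delta$ by the definition of $\delta$. Also $\rho-c_j=r(U)-c(J\cup\{j\})$ is at most $d<\delta$, so $\rho\le c_j$ for the same reason. For $w\ge0$, the function $z\mapsto z\log(1+w/z)$ is nondecreasing. We may thus replace $c_j$ by $\rho$, which gives
\[
\Gamma\le\ell\rho-\rho\log\Big(\frac d\rho+\Big(1-\frac d\rho\Big)e^\ell\Big)\le-\rho\log\Big(1-\frac d\rho\Big)\le-\delta\log\Big(1-\frac d\delta\Big).
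\]
The last step holds because $-z\log(1-d/z)$ decreases in $z>d$.

(c) Put $z=E/\delta$ and $\chi^2=\sum_i(p_i-r_i)^2/r_i$. By (b), the bound $-\log(1-u)\le u/(1-u)$, and the Cauchy--Schwarz inequality,
\[
(1-z)D\le\sum_{k<n}d_k=\sum_i(n-i)(p_i-r_i)\le\sqrt{V\chi^2}.
\]
Since $p_i\le r_i+E\le(1+z)r_i$, Taylor's formula for $u\log u$ gives
\[
\KL(r\|p)\ge\sum_i\frac{(p_i-r_i)^2}{2\max\{p_i,r_i\}}\ge\frac{\chi^2}{2(1+z)}\ge\frac{D^2}{2V}\cdot\frac{(1-z)^2}{1+z}.
\]
For $z\le1/2$, the last factor is at least $1/6$ and at least $1-3z$.
\end{proof}

Lemma \ref{lem:cut}(b) applies once $E_k<\delta$. The third lemma finds this time with the right constant, gaining a factor of two over \eqref{eq:std}. It adapts the classical use of the squared distance to a minimizer as a Lyapunov function for convex gradient flows.

\begin{lem}\label{lem:travel}
For all integers $k,l\ge0$, one has $\displaystyle E_{k+l}\le\frac{R\,(1+2e^{-2k/(R+2)})}{2(l+1)}$.
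\end{lem}

\begin{proof}
Let $W_k=\sum_ir_ia_i^2+\sum_jc_jb_j^2$ at time $k$, so that $0\le W_k\le R^2/2$. In a row step, $a$ becomes $a-g$ with $g=\log(p/r)$. Put $\psi(u)=e^u-1-u$. Then $\sum_ir_i\psi(g_i)=h_k$, and
\[
W_{k+1}-W_k=-2\,a\cdot(p-r)+\sum_ir_i\big(2a_i\psi(g_i)+g_i^2\big).
\]
If $g_i\ge0$, then $g_i^2\le2\psi(g_i)$ and $2a_i\le R$. If $g_i<0$, then $g_i^2\le(2+|g_i|)\psi(g_i)$, because $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$. In that case also $2a_i\le R-2|g_i|$, because $a_i-g_i\le R/2$. In both cases the bracket is at most $(R+2)\psi(g_i)$. By Lemma \ref{lem:std}(b),
\[
W_{k+1}\le W_k-2D_k+(R+2)h_k.
\]
Summing from $k$ onward gives
\[
Z_k:=2\sum_{j\ge k}D_j-\frac{R^2}2\le(R+2)D_k.
\]
Hence $Z_{k+1}=Z_k-2D_k\le(1-\frac2{R+2})Z_k$. Moreover, $Z_0\le(R+2)\min\{R,R^2/2\}\le2R^2$. So $Z_k\le2R^2e^{-2k/(R+2)}$. On the other hand, $D_j\ge2(k+l-j+1)E_{k+l}^2$ for $k\le j\le k+l$. Therefore
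\[
2(l+1)^2E_{k+l}^2\le2\sum_{j\ge k}D_j\le\frac{R^2}2\big(1+4e^{-2k/(R+2)}\big).
\]
Take square roots and use $\sqrt{1+4u}\le1+2u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemma \ref{lem:bias}, it suffices to show that $D_{2t-1}>\epsilon$ implies $t<T(\epsilon)$. We divide the run into three phases.

\emph{Reaching the marginal gap.} Apply Lemma \ref{lem:travel} with $k=\lceil\frac{R+2}2\log\frac1\delta\rceil$ and $l=\lfloor\frac{(R+1)(1+2\delta)}{2\delta}\rfloor$, and let $k_1=k+l$. Using $\log(1/\delta)\ge\log2>2/3$, we get
\[
E_{k_1}\le\frac{\delta R}{R+1},\qquad k_1\le\frac{R+1}{2\delta}+2(R+2)\log\frac1\delta.
\]

\emph{Halving the marginal error.} Lemma \ref{lem:cut}(b) now gives $D_{k_1}\le(n-1)\delta\log(R+1)$. A step with $E_k>\delta/2$ lowers $D_k$ by more than $\delta^2/2$. So the first $k_2\ge k_1$ with $E_{k_2}\le\delta/2$ satisfies
\[
k_2\le k_1+\frac{2(n-1)}\delta\log(R+1).
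\]

\emph{Decay independent of $\eta$.} For $k\ge k_2$, Lemma \ref{lem:cut}(c) gives $D_k^2\le12Vh_k$. By Lemma \ref{lem:std}(c), $D_{k_2+j-1}\le12V/j$ for $j\ge1$. We use this rough bound to obtain the exact constant. For $k\ge k_2$,
\[
h_k\ge\frac{D_k^2}{2V}\Big(1-\frac{3D_k}{2\delta\sqrt V}\Big)_+.
\]
Indeed, this is clear if $h_k\ge D_k^2/(2V)$. Otherwise $2E_k^2\le h_k$ gives $E_k<D_k/(2\sqrt V)$, and Lemma \ref{lem:cut}(c) applies. Put $A=18\sqrt V/\delta\le9(n-1)/\delta$, and suppose $D_{k_2+J}>\epsilon$ with $J\ge1$. Summing \eqref{eq:recip} yields
\[
\frac{2V}\epsilon>\sum_{j=1}^J\Big(1-\frac Aj\Big)_+\ge J-\int_0^J\min\Big\{1,\frac Au\Big\}\,du\ge J-A\Big(1+\Big(\log\frac JA\Big)_+\Big).
\]
The rough bound gives $J<12V/\epsilon$, and so $J/A\le\delta\sqrt V/\epsilon\le1/\epsilon$. Hence $J<2V/\epsilon+A\log(e/\epsilon)$.

Adding the three phases, $D_{2t-1}>\epsilon$ implies
\[
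2t<1+\frac{R+1}{2\delta}+2(R+2)\log\frac1\delta+\frac{2V}\epsilon+\frac{9(n-1)}\delta\log\frac{e(R+1)}\epsilon\le2T(\epsilon).
\]

(ii) If $t\ge2R/\delta$, then $E_t\le\delta/2$ by \eqref{eq:std}. Lemma \ref{lem:std}(c) with $k'=t$ and $A=12V$ gives
\begin{equation}\label{eq:late}
E_{2t-1}\le\frac{\sqrt{24V}}t\le\frac{5n}{2t}.
\end{equation}
So $\|P_t-P^\star\|_1\le5n^2/t$ by Lemma \ref{lem:cut}(a). Now add the bound on $\dist(\F,P^\star)$ from Lemma \ref{lem:bias}.

(iii) By Pinsker's inequality and Lemma \ref{lem:cut}(a), $\|P_t-P^\star\|_1\le\min\{\sqrt{2D_{2t-1}},\,2nE_{2t-1}\}$. Apply \eqref{eq:std} and Lemma \ref{lem:bias}.
\end{proof}

\paragraph{Approximate sparsity with a larger budget}
By Lemma \ref{lem:cut}(a), most of the excess of $P_t$ over $P^\star$ lies in a band. Extra entries can be spent on this band.

\begin{thm}\label{thm:budget}
For all $\eta,\lambda>0$ and $t\ge1$, the plan $P_t$ is $\big(\lambda^\star+\lambda,\ ne^{-\eta\Delta}+\frac R{2\lambda t}\big)$-sparse. If $t\ge2R/\delta$, it is also $\big(\lambda^\star+\lambda,\ ne^{-\eta\Delta}+\frac{5n}{2\lambda t}\big)$-sparse.
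\end{thm}

\begin{proof}
Let $X$ and $E$ be as in Lemma \ref{lem:cut}. By Lemma \ref{lem:bias}, $P^\star$ has mass at most $ne^{-\eta\Delta}$ outside some set of at most $\lambda^\star n^2$ positions. Keep these positions, together with those of Lemma \ref{lem:cut}(a) for $s=\lfloor\lambda n\rfloor$. Since $X\le P^\star+(X-P^\star)_+$,
\begin{equation}\label{eq:cert}
X\ \text{ is }\ \big(\lambda^\star+\lambda,\ ne^{-\eta\Delta}+\min\{n,1/\lambda\}\,E\big)\text{-sparse}.
\end{equation}
Take $X=P_t$, and bound $E$ by \eqref{eq:std} or \eqref{eq:late}.
\end{proof}

\paragraph{Approximate sparsity in the Newton stage}
Lemmas \ref{lem:bias} and \ref{lem:cut} do not depend on how the dual variables were produced. This replaces the term $\sqrt q\,\epsilon_k^{1/4}$ in Theorem 2 of \citet{tang} by one that is linear in the dual gap $\epsilon_k$.

\begin{thm}\label{thm:newton}
Let $(x_k,y_k)$ be any dual point, and let $\epsilon_k=\max f-f(x_k,y_k)$. Let $X$ be obtained from $P(x_k,y_k)$ by one column normalization. Then $X$ is $(\lambda^\star,\ ne^{-\eta\Delta}+\eta\epsilon_k)$-sparse. It also satisfies \eqref{eq:cert} for every $\lambda>0$, with the observable quantity $E=\frac12\|X\1-r\|_1$.
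\end{thm}

\begin{proof}
Write $X=P(x_k,y')$, where $y'$ maximizes $f(x_k,\cdot)$. Both $X$ and $P^\star$ have mass one, so $\KL(P^\star\|X)=\eta(\max f-f(x_k,y'))\le\eta\epsilon_k$. Apply Lemma \ref{lem:bias}. The second claim was proved above.
\end{proof}

\section{Worst-case result}\label{sec:lower}
We now show that Theorems \ref{thm:main} and \ref{thm:budget} are sharp. In this section $r=c=\frac1n\1$ and $y_{\rm init}=0$. Consider all pairs $(C,\eta)$ with $\eta\,\osc(C)\le R$ and a unique optimal plan. Let $T_n(R,\lambda,\epsilon)$ be the least integer $T\ge1$ such that, for each such pair and each $t\ge T$, the plan $P_t$ is $(\frac1n+\lambda,\ ne^{-\eta\Delta}+\epsilon)$-sparse.

\begin{thm}\label{thm:lower}
Let $n\ge10$, $0<\epsilon\le10^{-2}$ and $R\ge1$. Put $\Lambda=\log(nR/\epsilon)$, and assume $R\ge8n\Lambda$.
\begin{enumerate}
\item[(i)] At the minimal budget,
\[
-\frac R2-2n^2\Lambda\ \le\ T_n(R,0,\epsilon)-\Big(\frac{nR}4+\frac{n^2-1}{12\epsilon}\Big)\ \le\ R\log n+6n^2\Lambda.
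\]
\item[(ii)] If $1/n\le\lambda\le10^{-3}$ and $\epsilon\le10^{-5}$, then, with absolute constants,
\[
T_n(R,\lambda,\epsilon)=\Theta\Big(R\min\Big\{n,\frac1{\lambda\epsilon}\Big\}+\frac n{\lambda\epsilon}\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Appendices \ref{app:path} and \ref{app:lower}. The assumption on $R$ is, up to a constant factor, necessary for the bias to be small. Indeed, exchanging two targets in the optimal assignment shows that $\eta\Delta\le2R/n$, so $ne^{-\eta\Delta}\le\epsilon$ forces $R\ge\frac n2\log\frac n\epsilon$. The remainders in (i) are of lower order when $n\to\infty$ and either $R/(n\Lambda)\to\infty$ or $\epsilon\Lambda\to0$.

Part (ii) describes what extra entries buy in the worst case. Keeping $k$ entries per row on average divides the term $n^2/\epsilon$ by $k$. It reduces the order of the burn-in $nR$ only once $k$ exceeds $1/\epsilon$.

\section{Conclusion}
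The Sinkhorn stage of SNS consists of a burn-in of at most about $R/(4\delta)$ iterations, followed by a decay of the sparsification error at rate $V/t$. For uniform marginals both constants are exact, and the dependence on the sparsity budget is determined up to absolute constants.

Our lower bounds concern uniform marginals only. For other marginals $\delta$ can be exponentially small, and then the bounds without $\delta$ in Theorem \ref{thm:main}(iii) and Theorem \ref{thm:budget} are the useful ones. We leave open the exact constants for larger budgets, and we do not address the convergence rate of the Newton stage.

\appendix
\section{A family of slow instances}\label{app:path}
We work under the assumptions of Theorem \ref{thm:lower} and put $L=R-4n\Lambda\ge R/2$. Note that $\Lambda>4$ and $e^\Lambda\ge100n^2$. We first analyze a kernel with zeros, and then replace the zeros by $e^{-R}$.

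\paragraph{Construction}
Partition $[n]$ into $N\ge3$ consecutive intervals, called cells, of sizes $n_1,\dots,n_N$. Put $\mu_j=n_j/n$ and $M_j=\mu_1+\dots+\mu_j$. Assume that a smallest cell has index $m$ with $1<m<N$. Define
\[
\alpha=\frac{\mu_m}{M_m}\le\frac12,\qquad\beta=\frac{\mu_m}{1-M_m},\qquad
\kappa=\log\frac{1+\beta}{1-\alpha}\le\frac{\mu_m}{M_{m-1}}+\frac{\mu_m}{1-M_m}.
\]
We use two profiles, both of which vanish at $j=0$ and $j=N$:
\[
\phi_j=\begin{cases}\alpha M_j,&j\le m,\\ \beta(1-M_j),&j\ge m,\end{cases}
\qquad\qquad w_j=\sum_{i\le j<i'}\mu_i\mu_{i'}(i'-i).
\]
Let $\bar\imath=\sum_ii\mu_i$. Directly from the definitions,
\begin{equation}\label{eq:w}
\phi_j\le\phi_m=\mu_m\le\mu_j,\qquad w_j\le NM_j(1-M_j)\le\frac N{\mu_m}\phi_j,\qquad w_j-w_{j-1}=\mu_j(\bar\imath-j),
\end{equation}
and $\sum_jw_j=\mathrm{Var}_{i\sim\mu}(i)$.

Let $\theta_1=1/(1+e^{-L})$. Define an upper triangular, row-stochastic $n\times n$ matrix $\tilde K$ as follows. For $i$ in cell $j$, set
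\[
\tilde K_{ii}=1-\frac{\theta_1\phi_j}{\mu_j},\qquad\tilde K_{ii'}=\frac{\theta_1\phi_j}{\mu_jn_{j+1}}\quad\text{for $i'$ in cell $j+1$}.
\]
All other entries are zero. Run the Sinkhorn algorithm on $\tilde K$, starting with a row step, and let $\tilde P_t$ be the result of $t$ iterations. The scaling factors stay constant on cells. In iteration $t$, let $\xi^t_j$ be the total mass of the block $(j,j+1)$ after the row step, and let $\zeta^t_j$ be this mass after the column step. Both are zero for $j\in\{0,N\}$. Then $\xi^1=\theta_1\phi$, and for $1\le j<N$,
\begin{equation}\label{eq:rec}
\zeta_j^t=\frac{\mu_{j+1}\,\xi_j^t}{\xi_j^t+\mu_{j+1}-\xi_{j+1}^t},\qquad
\xi_j^{t+1}=\frac{\mu_j\,\zeta_j^t}{\zeta_j^t+\mu_j-\zeta_{j-1}^t}.
\end{equation}

\begin{lem}\label{lem:path}
The vectors $\xi^t$ are nonincreasing in $t$. For all $t\ge1$ and $1\le j<N$,
\[
\min\{\xi^t_j,\zeta_j^t\}\ge\frac{w_j}{3N/\mu_m+(t-L/\kappa)_+},\qquad\zeta_j^t-\zeta_{j-1}^t\le\frac{\alpha\mu_j}{1-\alpha}.
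\]
\end{lem}

\begin{proof}
The two maps in \eqref{eq:rec} send the sets $\{0<\xi_j<\mu_j\}$ and $\{0<\zeta_j<\mu_{j+1}\}$ into each other. Both preserve the entrywise order. Hence so does their composition $\Phi:\xi^t\mapsto\xi^{t+1}$. We compare $\xi^t$ first with multiples of $\phi$ and then with multiples of $w$.

Take $\xi=\theta\phi$ with $0<\theta<1$. The columns of cell $j$ have total mass $\mu_j(1-\theta\alpha)$ if $j\le m$, and $\mu_j(1+\theta\beta)$ if $j>m$. So the column step multiplies each row outside cell $m$ by a constant, and the row step undoes this. Thus $\Phi(\theta\phi)_j=\theta\phi_j$ for $j\ne m$. For $j=m$ we get $\Phi(\theta\phi)_m=\theta'\phi_m$, where
\[
\frac{1-\theta'}{\theta'}=\frac{1-\theta}\theta\cdot\frac{1+\theta\beta}{1-\theta\alpha}.
\]
The last factor lies in $[1,e^\kappa]$. In particular, $\theta'\phi\le\Phi(\theta\phi)\le\theta\phi$. The upper bound gives $\xi^2\le\xi^1$, so $\xi^t$ is nonincreasing. Iterating the lower bound from $(1-\theta_1)/\theta_1=e^{-L}$, and using \eqref{eq:w}, gives
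\[
\xi^t\ge\phi/2\ge w/s_0\qquad\text{for }t\le1+\lfloor L/\kappa\rfloor,\qquad\text{where }s_0=2N/\mu_m.
\]

Next take $\xi=w/s$ with $s\ge s_0$, and put $\sigma_j=s+j-\bar\imath>0$. By \eqref{eq:w}, the column step gives $\zeta_j=w_j/\sigma_{j+1}\ge w_j/(s+N)$. Since $\zeta_{j-1}\ge w_{j-1}/\sigma_{j+1}$,
\[
\Phi(w/s)_j\ge\frac{\mu_jw_j}{w_j-w_{j-1}+\mu_j\sigma_{j+1}}=\frac{w_j}{s+1}.
\]
By induction, $\xi^t\ge w/s$ with $s=s_0+(t-L/\kappa)_+$, and hence $\zeta^t\ge w/(s+N)$. This proves the first inequality.

After the first row step, each column sum is at least $1-\alpha$ times its target. After the column step, each row sum is therefore at most $1/(1-\alpha)$ times its target. The next row step then restores the bound on the column sums, so both bounds hold in every iteration. The rows of $\tilde P_t$ in cell $j$ have total mass $\mu_j+\zeta^t_j-\zeta^t_{j-1}$, which gives the second inequality.
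\end{proof}

Let $K$ be $\tilde K$ with every zero replaced by $e^{-R}$. For any $\eta>0$, define $C=-\eta^{-1}\log K$.

\begin{lem}\label{lem:finite}
This cost satisfies $\eta\,\osc(C)\le R$. Its unique optimal plan is $I/n$, and $ne^{-\eta\Delta}\le\epsilon^2$. Its Sinkhorn iterates satisfy $P_t\ge(1-\epsilon)\tilde P_t$ for $1\le t\le e^\Lambda$.
\end{lem}

\begin{proof}
Outside cell $m$, we have $\tilde K_{ii}\ge1-\phi_j/\mu_m\ge1/n$. In cell $m$, we have $\tilde K_{ii}=1/(1+e^L)\ge e^{-L}/n$. The other nonzero entries are at least $1/(2n^3)$, because $\phi_j\ge n^{-2}$. So all entries of $K$ lie in $[e^{-R},1]$.

Give the position $(i,i')$ the weight $-\log K_{ii'}\ge0$. Consider a permutation other than the identity, and suppose that it moves $k$ points of cell $m$. An off-diagonal position in the support of $\tilde K$ leads from one cell to the next. So every nontrivial cycle uses a position of weight $R$, and it uses one between any two successive visits to cell $m$. The permutation therefore outweighs the identity by at least
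\[
\max\{k,1\}R-kL-n\log n\ge R-L-n\log n\ge3n\Lambda.
\]
The vertices of the transport polytope are the permutation matrices divided by $n$. Hence $I/n$ is the unique optimum and $\eta\Delta\ge3\Lambda$. This gives $ne^{-\eta\Delta}\le\epsilon^2$.

It remains to compare the two runs. Let $\tilde v^s_j$ be the logarithm of the column scaling of $\tilde K$ on cell $j$ after $s$ iterations, with $\tilde v^0=0$. Then
\[
\tilde v_j^s-\tilde v_{j+1}^s=\log\frac{\mu_j-\xi_j^{s+1}}{\xi_j^{s+1}}+\log\frac{\xi_j^1}{\mu_j-\xi_j^1}.
\]
This is nonnegative because $\xi^{s+1}\le\xi^1$. For $s<t\le e^\Lambda$, Lemma \ref{lem:path} and $w_j\ge n^{-2}$ bound the first term by $\log(2n^2e^\Lambda)\le2\Lambda$. The second term equals $L$ for $j=m$, and is at most $\log n\le\Lambda$ otherwise. So $\osc(\tilde v^s)\le L+3n\Lambda=R-n\Lambda$. As $\tilde K$ is row-stochastic, the logarithmic row scalings computed from $\tilde v^s$ obey the same bound.

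The row and column sums of $\tilde K$ are at least $1-\alpha\ge1/2$. At these scalings, replacing $\tilde K$ by $K$ therefore changes the logarithmic output of one normalization by at most $2ne^{-R}e^{R-n\Lambda}=2ne^{-n\Lambda}$. Each normalization for $K$ is a log-sum-exp map of the logarithmic scalings, so it is $1$-Lipschitz in the maximum norm. After $2t$ normalizations, the logarithmic row and column scalings of the two runs thus differ by at most $4nte^{-n\Lambda}$ each. Since $K\ge\tilde K$ and $8nte^{-n\Lambda}\le e^{-\Lambda}\le\epsilon$, we obtain $P_t\ge e^{-\epsilon}\tilde P_t\ge(1-\epsilon)\tilde P_t$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
For a nonnegative matrix $P$, let $\err_\lambda(P)$ be the sum of all but its $\lfloor n+\lambda n^2\rfloor$ largest entries. This is the least error of an approximation with sparsity $\frac1n+\lambda$. It is monotone and positively homogeneous in $P$. By Lemma \ref{lem:finite}, we have $T_n(R,\lambda,\epsilon)>t$ whenever $1\le t\le e^\Lambda$ and
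\begin{equation}\label{eq:goal}
(1-\epsilon)\,\err_\lambda(\tilde P_t)>\epsilon+\epsilon^2.
\end{equation}

\begin{proof}[Proof of (i)]
The upper bound is Theorem \ref{thm:main}(i) with $\delta=1/n$ and $V=(n^2-1)/12$, together with $e(R+1)\le nR$.

For the lower bound, take $N=n$ cells of size one and $m=\lceil n/2\rceil$. Then $\kappa\le4/(n-2)$ and $\sum_jw_j=V$. Fix $t$ and put $z_j=n\zeta_j^t$. The first column of $n\tilde P_t$ has a single nonzero entry, equal to $1$. Column $j+1$ has the two entries $z_j$ and $1-z_j$. It is optimal to keep the largest entry of each column, so
\[
\err_0(\tilde P_t)=\frac1n\sum_{j<n}\min\{z_j,1-z_j\}.
\]

Suppose first that some $z_j$ exceeds $1/2$, and let $j_0$ be the first such index. By Lemma \ref{lem:path}, $z_j-z_{j-1}\le\gamma:=\frac1{m-1}\le\frac5{2n}\le\frac14$. Since $z_0=0$,
\[
\frac1{16}\le z_{j_0-1}^2=\sum_{j=1}^{j_0-1}(z_j-z_{j-1})(z_j+z_{j-1})\le2\gamma\sum_{j=1}^{j_0-1}z_j.
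\]
Hence $\err_0(\tilde P_t)\ge1/80$, and \eqref{eq:goal} holds because $\epsilon\le10^{-2}$.

Otherwise, Lemma \ref{lem:path} gives
\[
\err_0(\tilde P_t)=\sum_j\zeta_j^t\ge\frac V{3n^2+(t-(n-2)L/4)_+}.
\]
Let $\bar t=(n-2)L/4+V/\epsilon-4n^2$, and note that $3n^2+2V\le4n^2\le V/\epsilon$. For $t\le\bar t$, the denominator is at most $(1-2\epsilon)V/\epsilon$. Then \eqref{eq:goal} holds because $(1-\epsilon)/(1-2\epsilon)>1+\epsilon$.

Since $\bar t\le e^\Lambda$, we conclude that
\[
T_n(R,0,\epsilon)>\bar t\ge\frac{nR}4+\frac V\epsilon-\frac R2-2n^2\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Theorem \ref{thm:budget} gives
\[
T_n(R,\lambda,\epsilon)\le1+\min\Big\{\frac R{2\lambda\epsilon},\ 2nR+\frac{5n}{2\lambda\epsilon}\Big\}.
\]
The upper bound follows by using the first expression when $\lambda\epsilon n\ge1$ and the second otherwise.

For the lower bound, put $\ell_1=\lceil32\lambda n\rceil$ and $\ell_2=\lceil10^6\lambda\epsilon n\rceil$. Then $\ell_2\le\ell_1\le33\lambda n\le n/16$. Take the following cells, in order:
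\begin{itemize}
\item one cell of size $\lceil n/4\rceil$;
\item $B+1=\lfloor n/(4\ell_1)\rfloor$ cells of size $\ell_1$;
\item $\lfloor n/(4\ell_2)\rfloor$ cells of size $\ell_2$, one of which is chosen as cell $m$;
\item one cell with all remaining points, of which there are at least $n/5$.
\end{itemize}
The small cells make the decay slow, and the cells of size $\ell_1$ spread the off-diagonal mass over many entries. We have
\[
B\ge\frac n{8\ell_1}\ge\frac1{264\lambda},\qquad N\ge\frac n{4\ell_2},\qquad\kappa\le\frac{10\ell_2}n,\qquad w_j\ge\mu_1\mu_N(N-1)\ge\frac N{40},
\]
and $\mu_m\ge10^6\lambda\epsilon$. Define
\[
\bar t=\frac n{\ell_2}\Big(\frac R{20}+\frac1{4\cdot10^6\lambda\epsilon}\Big)\le\frac L\kappa+\frac N{10^6\lambda\epsilon}.
\]
For $t\le\bar t$, the denominator in Lemma \ref{lem:path} is at most $4N/(10^6\lambda\epsilon)$. Hence $\zeta_j^t\ge6250\,\lambda\epsilon$ for $1\le j<N$.

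There are $B$ blocks joining consecutive cells of the second group. Together they contain $B\ell_1^2\ge4\lambda n^2$ entries, each at least $6250\,\lambda\epsilon/\ell_1^2$. The budget is $n+\lambda n^2\le2\lambda n^2$ entries, so at least half of them are discarded. Thus $\err_\lambda(\tilde P_t)\ge3125\,B\lambda\epsilon\ge11\epsilon$, and \eqref{eq:goal} holds. Since $\bar t\le e^\Lambda$, we get $T_n(R,\lambda,\epsilon)>\bar t$.

Finally, $n/\ell_2\ge\min\{n,\frac1{\lambda\epsilon}\}/(2\cdot10^6)$. If $\lambda\epsilon n\le1$, then $\bar t=\Omega(nR+\frac n{\lambda\epsilon})$. Otherwise $\bar t=\Omega(\frac R{\lambda\epsilon})=\Omega(\frac{R+n}{\lambda\epsilon})$, because $R\ge n$.
\end{proof}

\end{document}
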